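# The biconjugate gradient method with a Gaussian shadow vector attains the minimax rate on diagonalizable systems, up to a polynomial factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Conjugate Gradient (CG) recurrence run through indefinite pivots, in its general form, the biconjugate gradient method (BiCG). Arithmetic is exact throughout. Let the matrix be nonsingular and diagonalizable, with eigenvector condition number $\kappa$, and let the shadow vector be standard Gaussian. We prove that for every right-hand side and each $k$, with probability at least $1-\delta$, the relative error of the $k$-th iterate is at most $140(2k+1)^{3/2}\kappa^2\delta^{-1}\mu_k$. Here $\mu_k$ is the minimax quantity on the spectrum which appears in the classical bound for GMRES. The factor does not depend on the dimension $n$, and no look-ahead is used.

For diagonalizable matrices the same argument gives two further results, with factors that depend on $n$. It bounds the probability of near breakdown, when the initial residual has a component along each eigenvector. It also covers CG with an indefinite Hessian, an indefinite preconditioner and a Gaussian starting point. Finally, for an arbitrary nonsingular matrix, we give a randomly perturbed and restarted BiCG with $O(n)$ storage, whose cycles obey the pseudospectral bound of GMRES up to a polynomial factor.

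**Keywords:** Newton-Krylov methods, conjugate directions, indefinite and nonsymmetric systems, Lanczos breakdown, anti-concentration.

## 1 Introduction

We are concerned with the linear system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ is nonsingular and only a few vectors of length $n$ can be stored. A truncated Newton method meets one such system at each outer iteration [5]. Fasano and Lucidi [7] apply the CG recurrence to it even when the Hessian is indefinite. They continue through negative pivots, and halt if a pivot is too small in modulus. Their analysis shows that the selected direction is gradient related. It does not say how well the recurrence solves the equation, or whether the pivot test will interrupt it first.

These two questions are hardest when the scalar product is indefinite too, as happens with an indefinite preconditioner. The general form of the recurrence is then the BiCG method of Lanczos [14] and Fletcher [8]. It can be applied to any $A$, and it depends on an auxiliary *shadow vector* $w$.

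The natural benchmark is GMRES. For a compact set $\Omega\subset\mathbb C$ let

$$\mu_k(\Omega)=\min_{\deg q\le k,\ q(0)=1}\ \max_{z\in\Omega}|q(z)|. \tag{1.2}$$

If $A=V\Lambda V^{-1}$ with $\Lambda$ diagonal, and $\kappa=\|V\|\|V^{-1}\|$, then the relative residual of GMRES is at most $\kappa\,\mu_k(\operatorname{sp}A)$ [18]. However, GMRES stores $k$ vectors, and optimal short recurrences exist only for a narrow class of matrices [6].

Much less is known about BiCG (see the survey [11]). Look-ahead steps were introduced in [17] to pass over small denominators. The best approximation result of [1] assumes inf-sup conditions on the Krylov spaces. The bound for the QMR variant in [9] involves the eigenvectors of the matrix generated by the Lanczos process, whose conditioning is not known in advance. Some restriction on $w$ is unavoidable, since for about $n/2$ steps essentially any three-term recurrence is produced by a suitable shadow vector [10].

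Joubert [12] showed that a random $w$ avoids exact breakdown, which gives no rate. Sonneveld [21] explained the behaviour of related methods by a model in which all test vectors are independent. Sketched GMRES [16] is quasi-optimal for every matrix, but it keeps order $k^2$ numbers and must store or regenerate the Krylov basis. To our knowledge, no a priori bound in terms of (1.2) has been available for BiCG, even for general normal matrices.

We prove the following results, all in exact arithmetic.

(a) If $A$ is diagonalizable and $w$ is Gaussian, then for each $k$ the unmodified BiCG has relative error $O(k^{3/2}\kappa^2/\delta)\,\mu_k(\operatorname{sp}A)$, with probability at least $1-\delta$ (Theorem 3.1). Under further hypotheses on the starting point, related bounds hold for near breakdowns and for indefinitely preconditioned CG (Theorems 3.2 and 3.3).

(b) For an arbitrary nonsingular $A$, we perturb $A$ by a small random matrix which is applied in $O(n)$ operations, and we restart. The spectrum is then replaced by a pseudospectrum, as in the GMRES bound of [15]. The factor $\kappa$ is replaced by a polynomial in $n$, $1/\delta$ and the inverse relative size of the perturbation (Theorem 3.4).

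The idea behind (a) is as follows. Let $e_k=R_k(A)e_0$ be the error, where $R_k$ is the BiCG polynomial. The scalar $w^Te_k$ is a classical quantity [11, 23], and it is a rational function of $w$ of degree $O(k)$. We use the fact that its gradient is $R_k(A)^2e_0$. By an argument of Kane [13], a function of low degree is rarely much smaller than its gradient at a Gaussian point. This takes the place of the positivity which CG has and BiCG lacks.

For (b) we need a cheap perturbation that makes $\kappa$ polynomial. Dense Gaussian perturbations make $\kappa$ polynomial [2], and perturbations with $O(n\log^2n)$ entries make it quasi-polynomial [19]. Perturbations stored in linear space are used in [4] to control the ordinary condition number. Our construction adapts the recursion of Spielman's codes [22] and an expander inequality of [3].

Section 2 describes the recurrence and proves the gradient identities. Section 3 states the convergence theorems and the perturbed algorithm. Section 4 discusses their use and gives three limiting examples. The proofs of the theorems are collected in the Appendix.

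The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\operatorname{cond}(A)=\|A\|\|A^{-1}\|$. Transposes are taken without conjugation. We write $\mathcal P_k$ for the polynomials of degree at most $k$, and $\mathcal P_k^1$ for those with $q(0)=1$. The pseudospectrum $\operatorname{sp}_\sigma A$ is the union of the spectra $\operatorname{sp}(A+F)$ over all complex $F$ with $\|F\|\le\sigma$. Finally, $x^*=A^{-1}b$ and $e_k=x^*-x_k$.

## 2 The generation of the biconjugate directions

The scheme below is the CG recurrence for $\operatorname{diag}(A,A^T)$. This matrix is self-adjoint for the indefinite form $\tilde x^Ty+\tilde y^Tx$ on pairs $(x,\tilde x)$, $(y,\tilde y)$.

> **BiCG**
>
> **Data.** $A$, $b$, $x_0$ and $w\in\mathbb R^n$.
>
> **Initialization.** $r_0=p_0=b-Ax_0$, $\ \tilde r_0=\tilde p_0=w$.
>
> **For** $k=0,1,\dots$, as long as $r_k\ne0$, **compute**
>
> $\alpha_k=\tilde r_k^Tr_k/\tilde p_k^TAp_k,\qquad x_{k+1}=x_k+\alpha_kp_k,$
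>
> $r_{k+1}=r_k-\alpha_kAp_k,\qquad \tilde r_{k+1}=\tilde r_k-\alpha_kA^T\tilde p_k,$
>
> $\beta_k=\tilde r_{k+1}^Tr_{k+1}/\tilde r_k^Tr_k,$
>
> $p_{k+1}=r_{k+1}+\beta_kp_k,\qquad \tilde p_{k+1}=\tilde r_{k+1}+\beta_k\tilde p_k.$

A *breakdown* is a division by zero. We suppose $r_0\neq0$ and let $\nu$ be the dimension of $\operatorname{span}\{r_0,Ar_0,\dots\}$. Define

$$\mathcal L(q)=w^Tq(A)r_0,\qquad D_{k,s}=\det\big[w^TA^{i+j+s}r_0\big]_{0\le i,j<k},\qquad D_{0,s}=1 .$$

Thus $D_{k,s}$ is a homogeneous polynomial of degree $k$ in $w$. We call $w$ *regular* if $D_{k,s}\ne0$ for all $k\le\nu$ and $s\in\{-1,0,1\}$. The next facts are known [8, 11, 12], and we include the short proof.

**Proposition 2.1** *Almost every $w\in\mathbb R^n$ is regular. For regular $w$, BiCG does not break down and stops with $r_\nu=0$. For $k\le \nu$,*

$$r_k=R_k(A)r_0,\quad \tilde r_k=R_k(A^T)w,\quad p_k=Q_k(A)r_0,\quad \tilde p_k=Q_k(A^T)w,$$

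*where $R_k\in\mathcal P_k^1$ and $Q_k$ have degree $k$, have the same leading coefficient $c_k$, and satisfy*

$$\mathcal L(R_kq)=\mathcal L(zQ_kq)=0\qquad\text{for all } q\in\mathcal P_{k-1}. \tag{2.1}$$

**Proof.** For $1\le k\le\nu$ the vectors $A^sr_0,\dots,A^{s+k-1}r_0$ are independent. Hence some complex $w$ has products $0,\dots,0,1$ with them. For this $w$ the Hankel matrix is anti-triangular and $D_{k,s}=\pm1$. So $D_{k,s}$ is a nonzero polynomial, and its real zeros form a null set.

Let $w$ be regular. Start from $R_0=Q_0=1$, and assume the formulae hold for some $k<\nu$. Put

$$\rho_k=\tilde r_k^Tr_k=\mathcal L(R_k^2),\qquad \pi_k=\tilde p_k^TAp_k=\mathcal L(zQ_k^2).$$

If $\rho_k=0$, then $\mathcal L(R_kq)=0$ on all of $\mathcal P_k$, contrary to $D_{k+1,0}\neq0$. Likewise $\pi_k\neq0$. Therefore $R_{k+1}=R_k-\alpha_kzQ_k$ and $Q_{k+1}=R_{k+1}+\beta_kQ_k$ are defined, have degree $k+1$, and share their leading coefficient. They inherit the relations (2.1) against $\mathcal P_{k-1}$. Against $Q_k$ we have

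$$\mathcal L(R_{k+1}Q_k)=\rho_k-\alpha_k\pi_k=0,\qquad \mathcal L(zQ_{k+1}Q_k)=-\rho_{k+1}/\alpha_k+\beta_k\pi_k=0 .$$

This completes the induction. Finally, $r_\nu=q(A)r_0$ for some $q\in\mathcal P_{\nu-1}$, and (2.1) with $D_{\nu,0}\ne0$ gives $q=0$. □

We now regard three scalars attached to the recurrence as functions of $w$.

**Proposition 2.2** *Let $0\le k<\nu$. On the open set of regular vectors $w$ we have*

$$\phi_k:=w^TR_k(A)^2e_0=\frac{D_{k+1,-1}}{D_{k,1}},\qquad \nabla\phi_k=R_k(A)^2e_0, \tag{2.2}$$

$$\psi_k:=c_k^{-2}\,\tilde r_k^Tr_k=\frac{D_{k+1,0}}{D_{k,0}},\qquad \nabla\psi_k=c_k^{-2}R_k(A)^2r_0, \tag{2.3}$$

$$\chi_k:=c_k^{-2}\,\tilde p_k^TAp_k=\frac{D_{k+1,1}}{D_{k,1}},\qquad \nabla\chi_k=c_k^{-2}AQ_k(A)^2r_0. \tag{2.4}$$

*Moreover,*

$$\phi_k=w^Tq(A)e_k\qquad\text{for every } q\in\mathcal P_k^1. \tag{2.5}$$

**Proof.** Consider the symmetric form $\langle f,g\rangle=w^Tf(A)g(A)e_0$ on $\mathcal P_k$. Since $Ae_0=r_0$, relation (2.1) says that

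$$\langle R_k,g\rangle=0\qquad\text{whenever } g\in\mathcal P_k,\ g(0)=0. \tag{2.6}$$

The choice $g=q-R_k$ gives (2.5), because $e_k=R_k(A)e_0$.

The Gram determinant of the basis $1,z,\dots,z^k$ is $D_{k+1,-1}$, and it does not change when $1$ is replaced by $R_k$. By (2.6) the new Gram matrix is block diagonal, with determinant $\phi_kD_{k,1}$. This proves the first formula in (2.2).

The coefficients of $R_k$ solve a linear system with determinant $D_{k,1}$, so they are smooth in $w$. Let a dot denote the derivative in a direction $v$. Then

$$\dot\phi_k=v^TR_k(A)^2e_0+2\langle R_k,\dot R_k\rangle .$$

Since $R_k(0)=1$ for every $w$, we have $\dot R_k(0)=0$. The last term therefore vanishes by (2.6).

For (2.3), repeat the argument with $r_0$ in place of $e_0$, and let the monic polynomial $R_k/c_k$ replace the basis element $z^k$. This polynomial is orthogonal to $\mathcal P_{k-1}$, and its derivative in $w$ lies in $\mathcal P_{k-1}$. For (2.4), use $Ar_0$ and $Q_k/c_k$ in the same way. □

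## 3 The convergence results and the perturbed algorithm

The following hypothesis is used only where it is stated.

**Assumption 1** *We have $A=V\Lambda V^{-1}$, with $\Lambda$ diagonal and $V$ possibly complex. We set $\kappa=\|V\|\|V^{-1}\|$ and $\mu_k=\mu_k(\operatorname{sp}A)$.*

The transpose-free method CGS [20] computes the same scalars $\alpha_k,\beta_k$ as BiCG, and its error is $\hat e_k=R_k(A)^2e_0$. Our main theorem covers both methods.

**Theorem 3.1** *Fix a nonsingular $A$ and vectors $b,x_0$. Let $w$ be a standard Gaussian vector in $\mathbb R^n$. Let $1\le k<\nu$, $\delta\in(0,1)$ and*

$$t=140\,(2k+1)^{3/2}/\delta .$$

*With probability at least $1-\delta$,*

$$\|R_k(A)e_k\|\le t\min_{q\in\mathcal P_k^1}\|q(A)e_k\|. \tag{3.1}$$

*Under Assumption 1, inequality (3.1) implies*

$$\|e_k\|\le t\,\kappa^2\mu_k\,\|e_0\|,\qquad \|\hat e_k\|\le (t\,\kappa\,\mu_k)^2\,\|e_0\|. \tag{3.2}$$

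**Proof.** Given in Section 5. □

Replacing $\delta$ by $\delta/(k(k+1))$ makes the bounds hold for all $k$ simultaneously, with probability at least $1-\delta$.

The next result shows how small the threshold of a pivot test, such as the one in [7], needs to be for the test to be rarely activated. It also compares BiCG with GMRES on the same right-hand side.

**Theorem 3.2** *In the setting of Theorem 3.1, let Assumption 1 hold. Put $u=V^{-1}r_0$ and suppose that $\omega=\min_i|u_i|/\|u\|>0$.*

*(a) For each $0\le k<\nu$, with probability at least $1-\delta$,*

$$|\tilde r_k^Tr_k|\ge\varepsilon\|\tilde r_k\|\|r_k\|,\qquad |\tilde p_k^TAp_k|\ge\frac{\varepsilon}{\|A^{-1}\|}\|\tilde p_k\|\|p_k\|,\qquad \varepsilon=\frac{\delta\sqrt\omega}{192(2k+1)\sqrt n\,\kappa^2}.$$

*(b) Whenever (3.1) holds,*

$$\|r_k\|\le \frac{t\,\kappa^3\operatorname{cond}(A)}{\omega}\ \min_{q\in\mathcal P_k^1}\|q(A)r_0\| .$$

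**Proof.** Given in Section 5. □

Consider now Newton's equation $Hx=-g$ with a preconditioner $M$. Both matrices are real, symmetric and nonsingular, and both may be indefinite. Take

$$A=M^{-1}H,\qquad b=-M^{-1}g,\qquad w=Mr_0. \tag{3.3}$$

Since $A^TM=MA$, we get $\tilde r_k=Mr_k$ and $\tilde p_k=Mp_k$, so BiCG is the usual preconditioned CG. For $M=I$ it is the recurrence used in [7]. The shadow vector is no longer free, and we place the randomness in the starting point.

**Theorem 3.3** *In the setting (3.3), let Assumption 1 hold. Let $x_0=s\xi$, with $s>0$ and $\xi$ standard Gaussian in $\mathbb R^n$. Almost surely there is no breakdown, and $\nu$ is the number of distinct eigenvalues of $A$. For each $1\le k<\nu$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\frac{\|e_k\|}{\|e_0\|}\le\frac{34(2k+1)\operatorname{cond}(H)}{\delta}\cdot\frac{\|e_0\|}{s}\cdot\kappa^2\mu_k .$$

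**Proof.** Given in Section 5. □

Here $\|e_0\|/s\le\|\xi\|+\|x^*\|/s$, which is of order $\sqrt n$ when $s\sqrt n\ge\|x^*\|$.

When $\kappa$ is huge, or Assumption 1 fails, we run BiCG on a nearby matrix and correct the result by iterative refinement.

> **PBiCG (Perturbed BiCG)**
>
> **Step 0.** Choose $y_0$ and $\sigma,\delta\in(0,1)$. Draw the matrix $E$ of Theorem 3.4. Set $j=0$.
>
> **Step 1 (cycle).** Apply BiCG to $(A+E)d=b-Ay_j$, from $d=0$ and with a new standard Gaussian shadow vector. Stop when the residual norm is at most $\sigma$ times its initial value.
>
> **Step 2.** Set $y_{j+1}=y_j+d$, $j=j+1$, and return to Step 1.

**Theorem 3.4** *There is an absolute constant $C$ with the following property. For all $n\ge2$ and $\sigma,\delta\in(0,1)$ there is a random matrix $E\in\mathbb C^{n\times n}$, whose law depends only on $n,\sigma,\delta$, such that:*

*(a) $E$ is stored in $Cn$ numbers, and products with $E$ and $E^T$ take $Cn$ operations.*

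*(b) Let $A$ be any nonsingular matrix with $\|A\|\le1$ and $\sigma\|A^{-1}\|\le1/5$. Let $J,k\ge1$ be integers with*

$$\mu_k(\operatorname{sp}_\sigma A)\le\Big(\frac{\sigma\delta}{nJ}\Big)^C. \tag{3.4}$$

*Then for any $b$ and $y_0$, with probability at least $1-\delta$, each of the first $J$ cycles of PBiCG ends within $k$ steps without breakdown, and*

$$\|x^*-y_J\|\le\big(\tfrac52\sigma\|A^{-1}\|\big)^J\|x^*-y_0\|\le2^{-J}\|x^*-y_0\| .$$

**Proof.** Given in Section 5. □

In particular, suppose $\mu_\ell(\operatorname{sp}_\sigma A)\le1/2$. Taking powers of the optimal polynomial shows that (3.4) holds with $k=O(\ell\log(nJ/(\sigma\delta)))$. The algorithm needs no knowledge of $\ell$ or of the shape of the pseudospectrum.

## 4 Implementation issues and limiting examples

Using Theorem 3.1 requires only that $w$ be drawn at random. Suppose Assumption 1 holds and $\mu_k\le c\varrho^k$ with $\varrho<1$. Then the truncation rule $\|r_k\|\le\eta\|r_0\|$ of a Newton-Krylov method is met by step $k$, with probability at least $1-\delta$, as soon as

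$$k\log\frac1\varrho\ \ge\ \log\frac{140\,c\,(2k+1)^{3/2}\kappa^2\operatorname{cond}(A)}{\delta\eta}.$$

The polynomial factor thus enters the iteration count only through its logarithm. QMR with normalized Lanczos vectors inherits a similar bound, since its residual norm is at most $\sqrt{k+1}\,\|r_k\|$ [9, 11].

The quantity $\omega$ of Theorem 3.2 is not small when $r_0$ is an independent standard Gaussian vector. Each row of $V^{-1}$ has norm at least $1/\|V\|$, so each $|u_i|$ falls below $\delta/(2n\|V\|)$ with probability at most $\delta/n$. Hence $\omega\ge\delta/(2n\kappa\|r_0\|)$ with probability at least $1-\delta$.

We report no numerical experiments, and we prove nothing about conjugacy loss in floating point arithmetic. The exponents of $k$ and $\kappa$ in (3.2) are not claimed to be optimal. The constant $C$ in Theorem 3.4 is far too large for practical use.

The next examples explain three features of Theorem 3.1.

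*The customary choice $w=r_0$ does not suffice.* Let $S$ be the cyclic shift on $\mathbb R^n$, with $n\ge3$, and let $A=I+S/2$. Then $\kappa=1$ and $\mu_k\le2^{-k}$. If $w=r_0$ is the first coordinate vector, then $r_1=-Sr_0/2$ and $\tilde r_1=-S^Tr_0/2$ are orthogonal, and BiCG breaks down.

*The factor $1/\delta$ has the right order.* For $A=\operatorname{diag}(1,2)$ and $r_0=(1,1)^T$, the step $\alpha_0=(w_1+w_2)/(w_1+2w_2)$ has a Cauchy distribution. So $\|e_1\|>t$ with probability of order $1/t$, as $t\to\infty$.

*The product $\kappa^2\mu_k$ cannot be replaced by $\min_q\|q(A)\|$ for general matrices.* This is the content of the following proposition.

**Proposition 4.1** *There are real $5\times5$ matrices $A_j$, with bounded condition numbers, and a vector $r_0$, such that for almost every $w$ BiCG applied to $A_j$ satisfies*

$$\|r_4\|\Big/\min_{q\in\mathcal P_4^1}\|q(A_j)\|\ \longrightarrow\ \infty\qquad (j\to\infty).$$

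**Proof.** Put $s=1/j$. Let $A_j$ be lower bidiagonal, with diagonal $(1,1,1,2,2)$ and subdiagonal $(1,s^2,0,s^3)$, and let $r_0=(1,0,0,1,0)^T$. For a polynomial $q$ write

$$(q_0,\dots,q_4)=\big(q(1),\,q'(1),\,q''(1)/2,\,q(2),\,q'(2)\big).$$

Then $q(A_j)r_0=(q_0,q_1,s^2q_2,q_3,s^3q_4)^T$, so $\nu=5$. The polynomial $q=(1-z)^3(1-z/2)$ gives $\|q(A_j)\|=s^3/2$.

Fix $w$ with nonzero entries and regular for every $j$. The functional $q\mapsto\mathcal L(R_4q)$ is nonzero, and it vanishes on $\mathcal P_3$ and on the multiples of $(z-1)^3(z-2)^2$. It is therefore proportional to the divided difference $q[1,1,1,2,2]=\sum_i\xi_iq_i$, where the $\xi_i$ are constants and $\xi_2=\xi_4=1$. Let $F$ be the multiple of $R_4$ for which $\mathcal L(Fq)=\sum_i\xi_iq_i$. Comparing coefficients gives

$$w_3s^2F_0=1,\qquad w_2F_0+w_3s^2F_1=\xi_1,\qquad w_1F_0+w_2F_1+w_3s^2F_2=\xi_0,$$

$$w_5s^3F_3=1,\qquad w_4F_3+w_5s^3F_4=\xi_3 .$$

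As $s\to0$ we get $F_1\sim-w_2w_3^{-2}s^{-4}$, and $F_i=O(s^{-6})$ for all $i$. By Hermite interpolation $F(0)$ is a fixed linear combination of the $F_i$, so $F(0)=O(s^{-6})$. Hence, for small $s$, we have $\|r_4\|\ge|F_1|/|F(0)|\ge c(w)s^2$ with $c(w)>0$. □

## 5 Appendix

This section contains three lemmas and the proofs of the theorems. Part (1) of the first lemma is a version for rational functions of an inequality of Kane [13]. We combine his rotation argument with the classical proof of Kolmogorov's weak type inequality, which gives a bound linear in the degree.

**Lemma 5.1** *Let $F,G$ be nonzero polynomials on $\mathbb R^N$ with complex coefficients, with $\deg F+\deg G\le d$. Let $\phi=F/G$, let $w$ be standard Gaussian in $\mathbb R^N$, and let $t>0$. Then:*

*(1) $\ \mathbb P\big(\|\nabla\phi(w)\|>t|\phi(w)|\big)\le24\sqrt2\,d/t\le 34d/t$;*

*(2) if $F$ and $G$ are homogeneous, $\ \mathbb P\big(\|w\|\|\nabla\phi(w)\|>t|\phi(w)|\big)\le96\,d\sqrt N/t$.*

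**Proof.** First let $h(\zeta)$ be a sum of $m$ terms $(1+c\zeta)/(1-c\zeta)$, each with $|c|\le1$. In the unit disc $\operatorname{Re}h\ge0$, and $h(0)=m$. For $s>0$ the rational function $h/(h+s)$ is bounded in the disc, hence holomorphic on its closure. Its real part

$$\frac{|h|^2+s\operatorname{Re}h}{|h|^2+2s\operatorname{Re}h+s^2}$$

is nonnegative, and is at least $1/2$ where $|h|\ge s$. By the mean value property, for $\zeta$ uniform on the unit circle,

$$\mathbb P(|h(\zeta)|\ge s)\le\frac{2m}{m+s}\le\frac{2m}{s}. \tag{5.1}$$

Let $w'$ be an independent copy of $w$, and put $w_\theta=w\cos\theta+w'\sin\theta$ and $\zeta=e^{i\theta}$. With $a=\deg F$ we have $F(w_\theta)=\zeta^{-a}U(\zeta)$, where $U$ is a polynomial of degree at most $2a$ and is almost surely nonzero. List its roots $\zeta_1,\dots,\zeta_{2a}$, completing the list with roots at infinity. Then

$$\frac{\frac{d}{d\theta}F(w_\theta)}{F(w_\theta)}=\frac i2\sum_{j=1}^{2a}\frac{\zeta+\zeta_j}{\zeta-\zeta_j},$$

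where a root at infinity contributes $-1$ to the sum. A term with $|\zeta_j|\ge1$ equals $-(1+c\zeta)/(1-c\zeta)$, with $c=1/\zeta_j$. A term with $|\zeta_j|<1$ is the complex conjugate of $(1+c\zeta)/(1-c\zeta)$, with $c=\bar\zeta_j$.

The same holds for $G$. So the logarithmic derivative of $\theta\mapsto\phi(w_\theta)$ has modulus at most $\frac12(|h_1|+\dots+|h_4|)$, where the $h_l$ are sums as above with at most $2d$ terms in total. By (5.1) with $s=t/2$, this modulus exceeds $t$ for at most a fraction $8d/t$ of the angles.

For each $\theta$, the pair $(w_\theta,dw_\theta/d\theta)$ has the law of $(w,w')$. Fubini's theorem gives

$$\mathbb P\big(|w'^T\nabla\phi(w)|>t|\phi(w)|\big)\le8d/t. \tag{5.2}$$

For any complex vector $v$, its real or its imaginary part has norm at least $\|v\|/\sqrt2$. A standard normal variable exceeds $2/3$ in modulus with probability more than $1/2$. Hence $|w'^Tv|\ge\frac{\sqrt2}{3}\|v\|$ with probability at least $1/2$. We condition on $w$, take $v=\nabla\phi(w)$, and use (5.2) with $\sqrt2\,t/3$ in place of $t$. This proves (1).

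In the homogeneous case, $Z=\|w\|\|\nabla\phi(w)\|/|\phi(w)|$ depends only on $w/\|w\|$, so it is independent of $\|w\|$. By Markov's inequality, $\|w\|\le\sqrt{2N}$ with probability at least $1/2$. Thus

$$\tfrac12\,\mathbb P(Z>t)\le\mathbb P\big(\|\nabla\phi(w)\|>t|\phi(w)|/\sqrt{2N}\big),$$

and (2) follows from (1). □

**Proof of Theorem 3.1.** Let $\mathcal K\subset\mathbb R^n$ be spanned by the real and imaginary parts of $e_0,Ae_0,\dots,A^{2k}e_0$, and let $\Pi$ be the orthogonal projector onto it. This subspace does not depend on $w$, and its dimension is $N\le2(2k+1)$.

The polynomials $D_{k+1,-1}$ and $D_{k,1}$ are nonzero and homogeneous. They depend only on $\Pi w$, which is standard Gaussian in $\mathcal K$. We apply Lemma 5.1 (2) to $\phi_k$ on $\mathcal K$, with $d=2k+1$. Since $96\sqrt2<140$, relation (2.2) shows that, with probability at least $1-\delta$,

$$\|\Pi w\|\,\|R_k(A)^2e_0\|\le t\,|\phi_k| .$$

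For $q\in\mathcal P_k^1$ the vector $q(A)e_k$ lies in $\mathcal K+i\mathcal K$. So (2.5) gives

$$|\phi_k|\le\|\Pi w\|\,\|q(A)e_k\| .$$

Since $\Pi w\neq0$ almost surely and $R_k(A)^2e_0=R_k(A)e_k$, we obtain (3.1).

Now let Assumption 1 and (3.1) hold. Put $v=V^{-1}e_0$ and $R=R_k(\Lambda)$, and take for $q$ the minimizer in (1.2) for $\Omega=\operatorname{sp}A$. Then

$$\|\hat e_k\|=\|VR^2v\|\le t\|V\|\mu_k\|Rv\|, \tag{5.3}$$

and hence $\|R^2v\|\le t\kappa\mu_k\|Rv\|$. As $R$ is diagonal, the Cauchy-Schwarz inequality gives

$$\|Rv\|^2\le\|R^2v\|\,\|v\|. \tag{5.4}$$

Therefore $\|Rv\|\le t\kappa\mu_k\|v\|$. Both bounds in (3.2) now follow from $\|e_k\|\le\|V\|\|Rv\|$, from (5.3), and from $\|v\|\le\|V^{-1}\|\|e_0\|$. □

**Proof of Theorem 3.2.** For a polynomial $f$ we have

$$\|f(A^T)w\|\le\kappa\|f(\Lambda)\|\|w\|,\qquad \omega\|u\|\,\|f(\Lambda)\|^2\le\|f(\Lambda)^2u\| .$$

As in (5.4), $\|f(A)r_0\|^2\le\|V\|^2\|f(\Lambda)^2u\|\|u\|$. Together these inequalities give

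$$\|f(A^T)w\|\,\|f(A)r_0\|\le\kappa^2\omega^{-1/2}\,\|w\|\,\|f(A)^2r_0\|. \tag{5.5}$$

Apply Lemma 5.1 (2) on $\mathbb R^n$ to $\psi_k$ and $\chi_k$, with threshold $t'=192(2k+1)\sqrt n/\delta$. By (2.3) and (2.4), with probability at least $1-\delta$,

$$\|w\|\|R_k(A)^2r_0\|\le t'|\tilde r_k^Tr_k|,\qquad \|w\|\|Q_k(A)^2r_0\|\le t'\|A^{-1}\|\,|\tilde p_k^TAp_k| .$$

Part (a) follows from (5.5) with $f=R_k$ and $f=Q_k$.

For (b), relation (3.2) gives $\|r_k\|\le\operatorname{cond}(A)\,t\kappa^2\mu_k\|r_0\|$. On the other hand, every $q\in\mathcal P_k^1$ satisfies

$$\|q(A)r_0\|\ge\frac{\|q(\Lambda)u\|}{\|V^{-1}\|}\ge\frac{\omega\mu_k\|u\|}{\|V^{-1}\|}\ge\frac{\omega\mu_k\|r_0\|}{\kappa}.\qquad\square$$

**Proof of Theorem 3.3.** Here $w=He_0$, and $Hq(A)$ is symmetric for every polynomial $q$. Each $D_{k,l}$ is now a polynomial of degree at most $2k$ in $\xi$.

Let $\lambda_1,\dots,\lambda_m$ be the distinct eigenvalues of $A$. Their eigenspaces span $\mathbb C^n$ and are mutually orthogonal for the nondegenerate form $x^THy$. So the $i$-th eigenspace contains a vector $v_i$ with $v_i^THv_i=1$. For $k\le m$, the complex choice $e_0=v_1+\dots+v_k$ gives

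$$D_{k,l}=\prod_{i\le k}\lambda_i^{l+1}\prod_{i<j\le k}(\lambda_i-\lambda_j)^2\neq0 .$$

Hence all these determinants are almost surely nonzero. We always have $\nu\le m$, and $D_{m,0}\ne0$ forces $\nu\ge m$. So almost surely $\nu=m$ and $w$ is regular.

Differentiate $\phi_k=e_0^THR_k(A)^2e_0$ with respect to $\xi$. The term containing $\dot R_k$ vanishes by (2.6), so the gradient is $-2sHR_k(A)e_k$. We use Lemma 5.1 (1) with $d=4k+2$, and then (2.5). With probability at least $1-\delta$, for all $q\in\mathcal P_k^1$,

$$2s\|HR_k(A)e_k\|\le\frac{34(4k+2)}{\delta}|\phi_k|\le\frac{34(4k+2)}{\delta}\|H\|\|e_0\|\|q(A)e_k\| .$$

This gives (3.1) with $t=34(2k+1)\operatorname{cond}(H)\|e_0\|/(s\delta)$. The derivation of (3.2) from (3.1) is deterministic and applies unchanged. □

The remaining two lemmas prepare Theorem 3.4. A simple eigenvalue $\lambda_j$, with right and left eigenvectors $x_j$ and $y_j$, has condition number $\kappa_j=\|x_j\|\|y_j\|/|y_j^Tx_j|$.

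**Lemma 5.2** *Let the vectors $a_l,c_l$, $1\le l\le L$, and the number $\gamma>0$ satisfy*

$$\max_l|y^Ta_l|\,|c_l^Tx|\ge\gamma\|x\|\|y\|\qquad\text{for all }x,y\in\mathbb C^n. \tag{5.6}$$

*Let $E=\sum_lg_la_lc_l^T$, where the $g_l$ are independent complex variables with density $\pi^{-1}e^{-|g|^2}$. For every $A$, the eigenvalues of $A+E$ are almost surely simple, and*

$$\mathbb E\sum_{|\lambda_j|\le2}\kappa_j^2\le4L/\gamma^2 .$$

**Proof.** When all coordinates of $g$ except $g_l$ are fixed, the characteristic polynomial of $A+E$ has the form

$$f(z)+g_lh(z),\qquad \deg f=n>\deg h. \tag{5.7}$$

Take a small polydisc $U$ around a point $g$ where the number of distinct eigenvalues is largest. On $U$ the distinct eigenvalues are continuous functions with constant multiplicities. Suppose that one of them, $\lambda$, is multiple.

If $h=0$ in (5.7), then $\lambda$ does not depend on $g_l$. Otherwise $\lambda$ is a root of the nonzero polynomial $fh'-f'h$, and continuity gives the same conclusion. So $\lambda$ is constant on $U$, and $A+E-\lambda I$ is singular there.

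Choose $g\in U$ where this matrix has largest rank, with right and left null vectors $x$ and $y$. By (5.6), some $l$ has $y^Ta_l\ne0$ and $c_l^Tx\neq0$. Then $a_l$ lies outside the column space and $c_l^T$ lies outside the row space. A small change of $g_l$ therefore increases the rank, which is a contradiction. Thus the discriminant is a nonzero polynomial in $g$, and the first claim follows.

For a simple eigenvalue, $\partial\lambda_j/\partial g_l=(y_j^Ta_l)(c_l^Tx_j)/y_j^Tx_j$. So (5.6) gives

$$\gamma^2\kappa_j^2\le\sum_l|\partial\lambda_j/\partial g_l|^2. \tag{5.8}$$

Fix all coordinates except $g_l$. Almost surely the spectrum is then simple for all but finitely many values of $g_l$. Away from these values, each local branch $g_l\mapsto\lambda_j$ is holomorphic, with real Jacobian $|\partial\lambda_j/\partial g_l|^2$. By (5.7), a point $z$ which is not one of the finitely many common zeros of $f$ and $h$ is an eigenvalue for at most one value of $g_l$. The area formula yields

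$$\int_{\mathbb C}\ \sum_{|\lambda_j|\le2}|\partial\lambda_j/\partial g_l|^2\,d^2g_l\le\operatorname{area}\{|z|\le2\}=4\pi .$$

The density of $g_l$ is at most $1/\pi$, so the corresponding expectation is at most $4$. Summing over $l$ and using (5.8) completes the proof. □

**Lemma 5.3** *Let $m\ge2^{20}$ be a power of two. There are a real $4m\times m$ matrix $B$, with entries of modulus at most $5m$, and a set $\Gamma$ of $O(m)$ index pairs, such that*

$$\max_{(i,j)\in\Gamma}|(By)_i|\,|(Bx)_j|\ge\frac{\|x\|\|y\|}{16m^{10}}\qquad\text{for all }x,y\in\mathbb C^m .$$

*The matrix $B$ has a representation of size $O(m)$, through which $B$ and $B^T$ are applied in $O(m)$ operations.*

**Proof.** Put $\eta=2^{-20}$. Let $\tau_k(z)$ be the $\ell_1$ norm of $z$ after its $k$ entries of largest modulus are deleted. This quantity is 1-Lipschitz for the $\ell_1$ norm, and it does not increase on passing to a subvector. Moreover,

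$$\tau_k(z)=\max_{a\ge0}\big(\Psi_a(z)-ka\big),\qquad \Psi_a(z)=\sum_i\min(|z_i|,a), \tag{5.9}$$

the maximum being attained at the $(k+1)$-th largest modulus.

*An expander.* Join each of $m$ left vertices to $8$ independent uniform choices among $m/2$ right vertices. If $s$ left vertices have fewer than $6s$ neighbours, then at least $2s$ of their $8s$ edges end at a vertex already used. For $s\le\eta m$, the probability that this happens for some set of size $s$ is at most

$$(em/s)^s\,2^{8s}\,(16s/m)^{2s}=(2^{16}e\,s/m)^s\le4^{-s}.$$

These bounds sum to less than one. So there is a multigraph in which every set of $s\le\eta m$ left vertices has at least $6s$ neighbours. Let $W$ be its $m/2\times m$ adjacency matrix and put $P_m=W/8$. Then $\|P_mz\|_1\le\|z\|_1$.

*An inequality for $P_m$.* Let $z$ have at most $\eta m$ nonzero entries, and order them by decreasing modulus. List their edges in this order, and call an edge *late* if its right end has appeared before. Among the edges of the first $j$ vertices, at most $2j$ are late.

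Give each edge leaving vertex $i$ the weight $\min(|z_i|,a)$. The total weight is $8\Psi_a(z)$. By summation by parts, the late edges have weight at most $2\Psi_a(z)$. Since $\min(|\cdot|,a)$ is subadditive, each right vertex contributes to $\Psi_a(Wz)$ at least the weight of its first edge minus that of its late edges. Hence $\Psi_a(Wz)\ge4\Psi_a(z)$, and (5.9) gives $\tau_{2k}(P_mz)\ge\frac12\tau_k(z)$.

For a general $z$, we apply this to the vector of its $\eta m$ largest entries. The remainder has $\ell_1$ norm $\tau_{\eta m}(z)$, so

$$\tau_k(z)\le2\tau_{2k}(P_mz)+3\tau_{\eta m}(z). \tag{5.10}$$

*The recursion.* For $m=2^{20}$ put $B_mx=(x,x,x,x)$. For larger $m$ put

$$B_mx=(x,\ v,\ P_{2m}v),\qquad v=B_{m/2}P_mx .$$

The storage and work satisfy $T(m)=T(m/2)+O(m)$, also for the transpose, so they are $O(m)$. By induction, $\|B_mx\|_1\le(5m-1)\|x\|_1$, which bounds the entries. We claim that

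$$\|x\|_1\le m^4\,\tau_{\eta m}(B_mx). \tag{5.11}$$

This is clear for $m=2^{20}$. For larger $m$, write $\tau=\tau_{\eta m}(B_mx)$. Inequality (5.10) for $P_{2m}$, with $k=\eta m/2$, gives $\tau_{\eta m/2}(v)\le5\tau$. By induction, $\|P_mx\|_1\le5(m/2)^4\tau$. Then (5.10) for $P_m$, with $k=0$, gives $\|x\|_1\le(10m^4/16+3)\tau\le m^4\tau$.

*The pairs.* Let $B=B_m$. By (5.11), $Bx$ has at least $\eta m$ entries of modulus at least $\|x\|/(4m^5)$. It therefore suffices that $\Gamma$ meet every product $X\times Y$ with $|X|,|Y|\ge\eta m$. Draw $100m/\eta^2$ independent uniform pairs. A given product is missed with probability at most $e^{-100m/16}$, and there are at most $2^{8m}$ products. Since $2^8e^{-100/16}<1$, a suitable $\Gamma$ exists. □

**Proof of Theorem 3.4.** Let $m$ be the least power of two with $m\ge\max(n,2^{20})$, so that $m=O(n)$. Take $B$ and $\Gamma$ from Lemma 5.3, keep the first $n$ columns of $B$, and call the resulting rows $b_i^T$. With $g_{ij}$ distributed as in Lemma 5.2, set

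$$E=s\sum_{(i,j)\in\Gamma}g_{ij}b_ib_j^T,\qquad s=\frac{\sigma\delta}{3\sum_{(i,j)\in\Gamma}\|b_i\|\|b_j\|}.$$

Then $E=sB^TGB$, where $G$ has $O(n)$ nonzero entries. This proves (a).

We have $\mathbb E\|E\|\le\sigma\delta/3$, and (5.6) holds with $\gamma=s/(16m^{10})$. By Lemma 5.2 and Markov's inequality, with probability at least $1-2\delta/3$ the matrix $A+E$ has simple eigenvalues and

$$\|E\|\le\sigma,\qquad \sum_{|\lambda_j|\le2}\kappa_j^2\le\frac{12|\Gamma|}{\delta\gamma^2}.$$

Fix such an $E$. All eigenvalues of $A+E$ lie in $\operatorname{sp}_\sigma A$, which is contained in $\{|z|\le2\}$. The least singular value of $A+E$ is at least $4\sigma$, so $\operatorname{cond}(A+E)\le1/\sigma$. Scale the eigenvectors so that $y_j^Tx_j=1$ and $\|x_j\|^2=\|y_j\|^2=\kappa_j$. Bounding spectral norms by Frobenius norms, we see that $A+E$ satisfies Assumption 1 with

$$\kappa^2\le\Big(\sum_j\kappa_j\Big)^2\le n\sum_j\kappa_j^2\le\Big(\frac{n}{\sigma\delta}\Big)^{C_1},$$

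where $C_1$ is an absolute constant.

Condition also on the earlier cycles. By Proposition 2.1, the current cycle almost surely ends within $\nu\le n$ steps without breakdown. So we may suppose $k<\nu$. Theorem 3.1, with failure probability $\delta/(3J)$, gives

$$\frac{\|r_k\|}{\|r_0\|}\le\frac1\sigma\cdot\frac{420J(2n)^{3/2}}{\delta}\Big(\frac n{\sigma\delta}\Big)^{C_1}\mu_k(\operatorname{sp}_\sigma A).$$

By (3.4), the right-hand side is at most $\sigma$ when $C$ is large enough. A union bound over the $J$ cycles brings the total failure probability to at most $\delta$.

It remains to estimate the progress made in a cycle. Put $e=x^*-y_j$ and $\rho=\sigma\|A^{-1}\|\le1/5$. The final residual $r=Ae-(A+E)d$ of the cycle satisfies $\|r\|\le\sigma\|Ae\|\le\sigma\|e\|$. Since $A(e-d)=r+Ed$,

$$\|e-d\|\le\rho\big(\|e\|+\|d\|\big)\le\rho\big(2\|e\|+\|e-d\|\big).$$

Hence $\|x^*-y_{j+1}\|=\|e-d\|\le\frac{2\rho}{1-\rho}\|e\|\le\frac52\rho\|e\|$, which proves (b). □

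## References

[1] R. E. Bank and T. F. Chan. An analysis of the composite step biconjugate gradient method, *Numerische Mathematik*, 66:295–319, 1993.

[2] J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture, *Communications on Pure and Applied Mathematics*, 74:2114–2131, 2021.

[3] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery, *46th Allerton Conference on Communication, Control, and Computing*, 798–805, 2008.

[4] S. Chenakkod, M. Dereziński, X. Dong and M. Rudelson. Well-conditioned oblivious perturbations in linear space, arXiv:2604.23193, 2026.

[5] R. S. Dembo and T. Steihaug. Truncated-Newton algorithms for large-scale unconstrained optimization, *Mathematical Programming*, 26:190–212, 1983.

[6] V. Faber and T. Manteuffel. Necessary and sufficient conditions for the existence of a conjugate gradient method, *SIAM Journal on Numerical Analysis*, 21:352–362, 1984.

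[7] G. Fasano and S. Lucidi. A nonmonotone truncated Newton-Krylov method exploiting negative curvature directions, for large scale unconstrained optimization: complete results, INSEAN Technical Report 2008-035, 2008.

[8] R. Fletcher. Conjugate gradient methods for indefinite systems, in *Numerical Analysis*, Lecture Notes in Mathematics 506, Springer, 73–89, 1976.

[9] R. W. Freund and N. M. Nachtigal. QMR: a quasi-minimal residual method for non-Hermitian linear systems, *Numerische Mathematik*, 60:315–339, 1991.

[10] A. Greenbaum. On the role of the left starting vector in the two-sided Lanczos algorithm and nonsymmetric linear system solvers, in *Numerical Analysis 1997*, Pitman Research Notes in Mathematics 380, Longman, 1998.

[11] M. H. Gutknecht. Lanczos-type solvers for nonsymmetric linear systems of equations, *Acta Numerica*, 6:271–397, 1997.

[12] W. Joubert. Lanczos methods for the solution of nonsymmetric systems of linear equations, *SIAM Journal on Matrix Analysis and Applications*, 13:926–943, 1992.

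[13] D. M. Kane. The correct exponent for the Gotsman–Linial conjecture, *Computational Complexity*, 23:151–175, 2014.

[14] C. Lanczos. Solution of systems of linear equations by minimized iterations, *Journal of Research of the National Bureau of Standards*, 49:33–53, 1952.

[15] N. M. Nachtigal, S. C. Reddy and L. N. Trefethen. How fast are nonsymmetric matrix iterations?, *SIAM Journal on Matrix Analysis and Applications*, 13:778–795, 1992.

[16] Y. Nakatsukasa and J. A. Tropp. Fast and accurate randomized algorithms for linear systems and eigenvalue problems, *SIAM Journal on Matrix Analysis and Applications*, 45:1183–1214, 2024.

[17] B. N. Parlett, D. R. Taylor and Z. A. Liu. A look-ahead Lanczos algorithm for unsymmetric matrices, *Mathematics of Computation*, 44:105–124, 1985.

[18] Y. Saad and M. H. Schultz. GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, *SIAM Journal on Scientific and Statistical Computing*, 7:856–869, 1986.

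[19] R. Shah, N. Srivastava and E. Zeng. Sparse pseudospectral shattering, arXiv:2411.19926, 2024.

[20] P. Sonneveld. CGS, a fast Lanczos-type solver for nonsymmetric linear systems, *SIAM Journal on Scientific and Statistical Computing*, 10:36–52, 1989.

[21] P. Sonneveld. On the convergence behavior of IDR(s) and related methods, *SIAM Journal on Scientific Computing*, 34:A2576–A2598, 2012.

[22] D. A. Spielman. Linear-time encodable and decodable error-correcting codes, *IEEE Transactions on Information Theory*, 42:1723–1731, 1996.

[23] Z. Strakoš and P. Tichý. On efficient numerical approximation of the bilinear form $c^*A^{-1}b$, *SIAM Journal on Scientific Computing*, 33:565–587, 2011.
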